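# Private Stochastic Convex Optimization: Optimal Rates in Every Regular Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal rates for private stochastic convex optimization are known mainly for the unit balls of particular norms. We determine the rate for non-smooth losses over *every* convex domain and in *every* regular norm. Regular norms include the $\ell_p$ and Schatten-$p$ norms for $p\in[1,2]$, together with their subspaces and quotients. Under $\varepsilon$-concentrated differential privacy the optimal excess population loss is, up to logarithmic factors,
$$\frac{D}{\sqrt n}+\sup_{t>0}\ t\cdot\min\Big\{1,\frac{\sqrt{H(t)}}{\varepsilon n}\Big\},$$
where $D$ is the diameter of the domain and $H$ is its metric entropy. For sign-symmetric norms and domains the same rate is optimal under $(\varepsilon,\delta)$-privacy. The algorithm perturbs a regularized minimizer after a nonlinear change of variables built by complex interpolation.

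We also characterize, up to polynomial factors and in every norm, the sample complexity for smooth losses. It is governed by the number of vertices needed to approximate the domain. In particular, under concentrated privacy, the only unit balls on which smoothness gives nearly dimension-free rates are those close to linear images of $\ell_1$-balls of quasi-polynomial dimension.

## 1 Introduction

The cost of privacy in convex optimization depends strongly on geometry. In private stochastic convex optimization (DP-SCO) we receive i.i.d. samples $z_1,\dots,z_n\sim P$ and must privately output a point of a convex domain $\mathcal X\subset\mathbb R^d$ with small population loss $F(x)=\mathbb E_{z\sim P}f(x;z)$. The geometry consists of the domain and of the norm in which the losses are Lipschitz.

Most earlier work treats one geometry at a time. On the Euclidean ball the optimal excess loss is $1/\sqrt n+\sqrt d/\varepsilon n$ [BFTT19, FKT20]. Asi, Feldman, Koren and Talwar [AFKT21] proved that, up to logarithms, non-smooth losses have the same rate on the $\ell_1$-ball. With the lower bound of [BGN21], their result extends to $\ell_p$-balls for $p\le2$. They also showed that on the $\ell_1$-ball, unlike the Euclidean ball, smoothness lowers the privacy term to $(\log d/\varepsilon n)^{2/3}$, the rate known for the empirical loss [TTZ15].

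For general geometries, the upper bounds we know of are in terms of the Gaussian width of the domain [TTZ14], or of $\sqrt d$ and the range of a regularizer [GLLST23]. Both can be polynomially far from optimal. This leaves two questions. What takes the place of $\sqrt d$ in a general geometry? And in which geometries does smoothness help?

We answer both using two covering numbers. Let
$$H(t)=\log\min\{|V|:V\subset\mathcal X,\ \text{every }x\in\mathcal X\text{ is within }t\text{ of }V\},$$
$$W(t)=\log\min\{|V|:V\subset\mathcal X,\ \text{every }x\in\mathcal X\text{ is within }t\text{ of }\operatorname{conv}V\},$$
and put
$$\mathcal E=\sup_{t>0}\ t\cdot\min\Big\{1,\frac{\sqrt{H(t)}}{\varepsilon n}\Big\}.$$
Our main privacy notion is $\varepsilon$-concentrated differential privacy ($\varepsilon$-CDP). A norm is $\kappa$-regular if it has a mirror descent regularizer of size $\kappa$ (Definition 2.1). The norms named in the abstract have $\kappa=O(\log d)$. A geometry is *unconditional* if the norm and the domain are both invariant under sign changes of coordinates.

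**Theorem 1 (non-smooth functions).** *Let the norm be $\kappa$-regular and let $\mathcal X$ be any compact convex set, of diameter $D$. The minimax excess population loss $R$ of $\varepsilon$-CDP algorithms for convex $L$-Lipschitz losses satisfies*
$$\Omega\Big(\frac{D}{\sqrt n}+\mathcal E\Big)\ \le\ \frac RL\ \le\ O\Big(D\sqrt{\frac{\kappa\log n}{n}}+\kappa^7\log^{12}d\,\log^3n\cdot\mathcal E\Big).$$
*In an unconditional geometry the same bounds hold for $(\varepsilon,\delta)$-DP with $0<\delta\le1/(128n)$, with a further loss of $\log^{3/2}(dn)$ in the lower bound and $\sqrt{\log(1/\delta)}$ in the upper bound.*

For a unit ball, $\mathcal E\asymp\min\{1,\sqrt d/\varepsilon n\}$, so we recover the non-smooth rates above up to logarithms. Other domains give new rates. For example, the $\sqrt d$ barrier on the $\ell_1$-ball disappears once the losses are Lipschitz in $\ell_p$ for some $p>1$. In high dimension the optimal privacy term is then $(\varepsilon n)^{-2(1-1/p)}$ (Section 5).

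Let $n_{\rm lin}(\alpha)\le n_{\rm sm}(\alpha)\le n_{\rm Lip}(\alpha)$ be the numbers of samples an $\varepsilon$-CDP algorithm needs to reach excess loss $\alpha LD$ on convex $L$-Lipschitz losses that are, respectively, linear, $(L/D)$-smooth, and arbitrary.

**Theorem 2 (smooth functions).** *For every norm, every compact convex domain and every $\alpha\in(0,1)$,*
$$\frac1\varepsilon\sqrt{\Big(W(3\alpha D)-\log\big(5d\log\tfrac3\alpha\big)\Big)_+}\le n_{\rm lin}(\alpha)\le n_{\rm sm}(\alpha)\le O\Big(\big(1+W(\tfrac{\alpha D}4)\big)\Big(\frac1{\alpha^3}+\frac1{\alpha^2\varepsilon}\Big)\Big).$$

Thus non-smooth losses pay for a net of the domain, while smooth losses pay only for its vertices. Section 5 uses this to show that the benefit of smoothness found in [AFKT21] is specific to $\ell_1$.

The existing methods do not yield Theorem 1. The exponential mechanism on a net pays $H(t)$ instead of $\sqrt{H(t)}$. Its regularized version [GLLST23] gains a square root, but pays for the ambient dimension. The analyses of noisy mirror descent give a privacy term proportional to $1/\varepsilon n$, which $\mathcal E$ need not be. Finally, [AFKT21] observed that output perturbation is suboptimal even on the $\ell_1$-ball. Our proof rests on two ideas.

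**Output perturbation after a change of variables.** Regularization makes a minimizer stable in the divergence of the regularizer, which is stronger than stability in norm. On the simplex with the entropy regularizer, for instance, the vector $(\sqrt{x_i})_i$ has low $\ell_2$-sensitivity, so it is the right place to add Gaussian noise. We show that every regular norm has a regularizer and a map with this property.

The map is a variant of Daher's homeomorphism between interpolation spaces [Dah95], which Andoni, Naor, Nikolov, Razenshteyn and Waingarten [ANNRW18] made quantitative for nearest neighbor search. It is only Hölder continuous in the norm, which would give the wrong power of $n$. Our observation is that it is *Lipschitz* with respect to the convexity gap of a matching regularizer.

**Localization by decoding.** We decode the noisy vector to the nearest point of a net, in the spirit of the projection mechanism [NTZ13, BBNS19]. Decoding succeeds at noise level about $1/\sqrt{H}$, whatever the dimension. It recovers the minimizer only up to half the current radius. That is enough for the iterative localization of [FKT20, AFKT21], and at this constant accuracy the weak continuity of the map is harmless. Each phase pays for the entropy at one scale.

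Entropy has been used before to analyze private query release [BBNS19] and metric privacy [BSV24]. Our lower bounds adapt known arguments: packing [HT10, BS16], probabilistic representations [BNS13], and fingerprinting [BUV14, LT24].

The results have three limitations. First, the algorithms search over nets and are not polynomial time in general, and we have not optimized the logarithms. Second, Theorem 2 is tight only up to a polynomial. Third, our $(\varepsilon,\delta)$ lower bounds need unconditionality. Some assumption is to be expected there, since approximate privacy can beat entropy bounds in query release [LT24].

## 2 Preliminaries

Throughout, $d\ge3$, $n\ge2$, $\varepsilon\in(0,1]$, and logarithms are natural. We write $\|\cdot\|$ for the given norm, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm.

### 2.1 Stochastic Convex Optimization

The domain $\mathcal X$ is compact and convex, with diameter $D>0$. The excess loss of $x$ is $F(x)-F(x^\star)$, where $x^\star$ minimizes $F$ over $\mathcal X$. We write $\hat F$ for the empirical loss. A function is $\beta$-smooth if $\|\nabla f(x)-\nabla f(y)\|_*\le\beta\|x-y\|$. A function $h$ is $1$-strongly convex if for all $s\in[0,1]$,
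$$h((1-s)x+sy)\le(1-s)h(x)+sh(y)-\tfrac{s(1-s)}2\|x-y\|^2.$$

**Definition 2.1.** A norm is *$\kappa$-regular*, for $\kappa\ge1$, if there is a $1$-strongly convex $h:\mathbb R^d\to\mathbb R$ with $0\le h(x)\le\kappa\|x\|^2$ for all $x$.

For $1\le p\le2$, the $\ell_p$ and Schatten-$p$ norms are $O(\min\{\frac1{p-1},\log d\})$-regular [BCL94]. Regularity passes to subspaces by restricting $h$, and to quotients by minimizing $h$ over cosets. Hence a norm whose unit ball has $m$ vertices is $O(\log m)$-regular.

We use the following fact. If $h$ is convex and $0\le h\le\kappa\|\cdot\|^2$, then
$$\|g\|_*\le4\kappa\|x\|\quad\text{for all }g\in\partial h(x).\tag{1}$$
Indeed, $\langle g,v\rangle\le h(x+v)\le\kappa(\|x\|+\|v\|)^2$. Take $\|v\|=\|x\|$, or let $v\to0$ if $x=0$.

### 2.2 Differential Privacy

Two datasets are neighbors if they differ in one sample.

**Definition 2.2.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(S)\in B]\le e^\varepsilon\Pr[\mathcal A(S')\in B]+\delta$ for all neighbors $S,S'$ and events $B$. It is *$\varepsilon$-CDP* (that is, $\frac{\varepsilon^2}2$-zCDP) if for all neighbors and all $a>1$, the order-$a$ Rényi divergence of $\mathcal A(S)$ from $\mathcal A(S')$ is at most $a\varepsilon^2/2$.

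**Lemma 2.3 ([BS16]).**

1. *Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity at most $\sigma\varepsilon$ is $\varepsilon$-CDP.*
2. *$(\varepsilon,0)$-DP implies $\varepsilon$-CDP, which implies $(\varepsilon^2/2+\varepsilon\sqrt{2\log(1/\delta)},\delta)$-DP.*
3. *If $\mathcal A$ is $\varepsilon$-CDP and $S,S'$ differ in $k$ samples, then $\mathrm{KL}(\mathcal A(S)\,\|\,\mathcal A(S'))\le k^2\varepsilon^2/2$.*

## 3 Algorithms for Non-Smooth Functions

This section proves the upper bound of Theorem 1. Section 3.1 shows how to release a coarse approximation of a regularized minimizer, and Section 3.2 iterates this step. We assume that the norm is $\kappa$-regular, scale so that $L=1$, and set
$$A=2^{11}\kappa^{3/2}\log^4d,\qquad\gamma=\frac1{1024\,\kappa A^2}.$$

### 3.1 Private Algorithms for Regularized ERM

The next lemma provides the regularizer and the change of variables. Its proof is in Appendix A.

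**Lemma 3.1.** *There are a convex function $\psi$ with $0\le\psi(x)\le2\kappa\|x\|^2$ and a map $\varphi:\mathbb R^d\to\mathbb R^{2d}$ with the following properties.*

*(i) For all $x,y$ and $s\in[0,1]$,*
$$\psi((1-s)x+sy)\le(1-s)\psi(x)+s\psi(y)-\tfrac{s(1-s)}2\max\big\{\|x-y\|,\,|\varphi(x)-\varphi(y)|\big\}^2.$$

*(ii) For all $x,y$ in the unit ball,*
$$\frac{\|x-y\|^2}{A}\le|\varphi(x)-\varphi(y)|\le4\sqrt{\kappa\|x-y\|}.$$

> **Algorithm 1: Embed, Perturb, Decode**
>
> **Input:** $m$ samples, center $c\in\mathcal X$, radius $r$, weight $\tau$.
>
> 1. Let $\mathcal X'=\{x\in\mathcal X:\|x-c\|\le r\}$ and $u(x)=(x-c)/r$.
> 2. Let $\hat x=\arg\min_{x\in\mathcal X'}\hat F(x)+\tau\psi(u(x))$.
> 3. Let $Y=\varphi(u(\hat x))+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma=2r/(\tau m\varepsilon)$.
> 4. Fix a $\gamma r$-net $V\subset\mathcal X'$ with $\log|V|\le H(\gamma r/2)$.
> 5. **Return** $c'=\arg\min_{v\in V}|\varphi(u(v))-Y|$.

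The net in Step 4 does not depend on the samples. To obtain it, cover $\mathcal X$ by balls of radius $\gamma r/2$ and take one point of $\mathcal X'$ from each ball that meets $\mathcal X'$.

**Lemma 3.2.** *Algorithm 1 is $\varepsilon$-CDP, and for every $y\in\mathcal X'$,*
$$\mathbb EF(\hat x)-F(y)\le2\kappa\tau+\frac{2r^2}{\tau m}.$$
*If $\tau\ge46Ar\sqrt{H(\gamma r/2)+\log n}\,/(m\varepsilon)$, then $\|c'-\hat x\|\le r/2$ with probability at least $1-1/n$.*

*Proof.* Let $\hat x,\hat x'$ be the minimizers for neighboring datasets with empirical losses $\hat F,\hat F'$. Put
$$M=\max\big\{\|u(\hat x)-u(\hat x')\|,\ |\varphi(u(\hat x))-\varphi(u(\hat x'))|\big\}.$$
By Lemma 3.1(i) with $s\to0$, each regularized objective exceeds its minimum by at least $\tau M^2/2$ at the other minimizer. Adding the two inequalities gives
$$\tau M^2\le(\hat F-\hat F')(\hat x')-(\hat F-\hat F')(\hat x)\le\frac2m\|\hat x-\hat x'\|\le\frac{2r}mM.$$
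Hence $M\le2r/(\tau m)$, and privacy follows from Lemma 2.3.

The same bound shows that replacing one sample changes $f(\hat x;z)$ by at most $2r^2/(\tau m)$, for every $z$. Uniform stability bounds the expected generalization gap [BE02], so $\mathbb E[F(\hat x)-\hat F(\hat x)]\le2r^2/(\tau m)$. Since $\hat F(\hat x)\le\hat F(y)+2\kappa\tau$, the second claim follows.

For the last claim, condition on $\hat x$. Let $b=1/(4A)$, $\phi_v=\varphi(u(v))$ and $s_v=|\phi_v-\varphi(u(\hat x))|$. By Lemma 3.1(ii), the net point $v_0$ closest to $\hat x$ has $s_{v_0}\le4\sqrt{\kappa\gamma}=b/2$, while every $v$ with $\|v-\hat x\|>r/2$ has $s_v\ge b$. If such a $v$ is returned, then $|\phi_v-Y|\le|\phi_{v_0}-Y|$, and so
$$2\langle\xi,\phi_v-\phi_{v_0}\rangle\ge s_v^2-s_{v_0}^2\ge\frac b2\,|\phi_v-\phi_{v_0}|.$$
This event has probability at most $\exp(-b^2/32\sigma^2)$. By the assumption on $\tau$, that is at most $e^{-H(\gamma r/2)}/n$. A union bound over $V$ finishes the proof. ∎

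### 3.2 Private Algorithms for SCO

We now apply Algorithm 1 to balls of geometrically decreasing radius.

> **Algorithm 2: Localization by Decoding**
>
> 1. Let $r_i=2^{-i}D$, and let $k\ge0$ be the least integer with $r_k\le2\mathcal E/\gamma+2D/\sqrt n$. Pick any $c_0\in\mathcal X$.
> 2. For $i=0,\dots,k-1$, let $c_{i+1}$ be the output of Algorithm 1 on $m=\lfloor n/k\rfloor$ fresh samples, with center $c_i$, radius $r_i$ and weight
> $$\tau_i=\frac{r_i}{\sqrt{\kappa m}}+\frac{46Ar_i\sqrt{H(\gamma r_i/2)+\log n}}{m\varepsilon}.$$
> 3. **Return** $c_k$.

**Theorem 3.** *Algorithm 2 is $\varepsilon$-CDP, and*
$$\mathbb EF(c_k)-F(x^\star)=O\Big(D\sqrt{\frac{\kappa\log n}n}+\kappa^7\log^{12}d\,\log^3n\cdot\mathcal E\Big).$$

*Proof.* Each sample is used in at most one phase, and later phases see only the output of that phase. Privacy therefore follows from Lemma 3.2.

If $k=0$, the excess loss is at most $D=r_0$, which is within the claimed bound. Assume $k\ge1$. Then $r_{k-1}>2D/\sqrt n$, so $k\le\log n$. Also $m\ge n/2k$.

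Let $\hat x_i$ be the minimizer computed in phase $i$. Put $y_0=x^\star$. For $i\ge1$, put $y_i=\hat x_{i-1}$ if $\|\hat x_{i-1}-c_i\|\le r_i$, and $y_i=c_i$ otherwise. Then $y_i$ lies within $r_i$ of $c_i$ and is determined before phase $i$. The last claim of Lemma 3.2 gives $\mathbb EF(y_{i+1})\le\mathbb EF(\hat x_i)+D/n$. We also have $F(c_k)\le F(y_k)+r_k$. Applying the lemma conditionally with $y=y_i$ and summing,
$$\mathbb EF(c_k)-F(x^\star)\le r_k+\frac{kD}n+\sum_{i<k}\Big(2\kappa\tau_i+\frac{2r_i^2}{\tau_im}\Big).\tag{2}$$

For $i<k$, let $t_i=\gamma r_i/2$. By the choice of $k$ we have $t_i>\mathcal E$. So at $t=t_i$ the minimum in the definition of $\mathcal E$ is attained by its second term, which gives
$$\frac{r_i\sqrt{H(t_i)}}{\varepsilon n}\le\frac{2\mathcal E}\gamma.$$
Since $t_i<D/2$, we have $H(t_i)\ge\log2$, and hence $H(t_i)+\log n\le3H(t_i)\log n$. The $i$-th summand of (2) is therefore at most
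$$4r_i\sqrt{\kappa/m}+O\big(\kappa Ak\sqrt{\log n}\cdot\mathcal E/\gamma\big).$$
The theorem follows from $\sum_ir_i\le2D$, $k\le\log n$ and $\kappa A/\gamma=O(\kappa^{13/2}\log^{12}d)$. ∎

To obtain $(\varepsilon,\delta)$-DP, run the algorithm with parameter $\varepsilon/(3\sqrt{\log(1/\delta)})$. This multiplies $\mathcal E$ by at most $3\sqrt{\log(1/\delta)}$.

## 4 Algorithms for Smooth Functions

For smooth losses we can replace the domain by a polytope with $e^{W(t)}$ vertices. One could then run the private Frank–Wolfe algorithm of [AFKT21] on the vertex weights. We give a direct argument instead, based on Maurey's sampling method [Pis81]. It proves the upper bound of Theorem 2 and needs neither regularity nor convexity of the losses.

**Theorem 4.** *Let the losses be $L$-Lipschitz and $(L/D)$-smooth, possibly non-convex. There is an $(\varepsilon,0)$-DP algorithm with expected excess loss at most $\alpha LD$ that uses $O\big((1+W(\alpha D/4))(\alpha^{-3}+\alpha^{-2}/\varepsilon)\big)$ samples.*

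*Proof.* Let $V$ attain $W(\alpha D/4)$ and let $k=\lceil2/\alpha\rceil$. Let $C$ be the set of averages of $k$ points of $V$, repetitions allowed, so that $\log|C|\le kW(\alpha D/4)$.

Choose $y\in\operatorname{conv}V$ within $\alpha D/4$ of $x^\star$. Draw $v_1,\dots,v_k\in V$ independently with mean $y$, and put $x_j=y+\frac1k\sum_{i\le j}(v_i-y)\in\mathcal X$. The increments of $x_j$ have conditional mean zero and norm at most $D/k$. Smoothness therefore gives $\mathbb EF(x_j)\le\mathbb EF(x_{j-1})+LD/2k^2$. Since $x_k\in C$,
$$\min_CF\le F(y)+\frac{LD}{2k}\le F(x^\star)+\frac{\alpha LD}2.$$

Subtract $f(x_0';z)$ from each loss, for a fixed $x_0'\in\mathcal X$, so that the losses take values in $[-LD,LD]$. Run the exponential mechanism [MT07] on $C$. Its expected excess empirical loss over $C$ is at most $4LD\log|C|/\varepsilon n$. By Hoeffding's inequality, $\mathbb E\max_C(F-\hat F)\le LD\sqrt{2\log|C|/n}$. For the stated number of samples, both quantities are at most $\alpha LD/4$. ∎

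## 5 Implications for Specific Geometries

Theorem 1 turns entropy estimates into optimal rates. Let $e_k$ be the infimum of the radii for which $2^{k-1}$ balls cover $\mathcal X$. Directly from the definitions,
$$\mathcal E\asymp\sup_{k\ge1}\ e_k\min\{1,\sqrt k/\varepsilon n\}.$$

**Corollary 5.1.** *Fix $1\le r\le p\le2$ and put $s=1/r-1/p$. Let $L=1$ and $\varepsilon n\ge1$. Up to logarithmic factors, the optimal excess loss under $\varepsilon$-CDP is $1/\sqrt n$ plus the following term.*

| Domain | Norm | Privacy term |
|---|---|---|
| $\ell_r$-ball in $\mathbb R^d$ | $\ell_p$ | $\min\{(\varepsilon n)^{-2s},\ d^{1/2-s}/\varepsilon n\}$ |
| Schatten-$r$ ball in $\mathbb R^{N\times N}$ | Schatten-$p$ | $\min\{1,\ (\sqrt N/\varepsilon n)^{2s},\ N^{1-s}/\varepsilon n\}$ |

*The first row also holds for $(\varepsilon,\delta)$-DP with $0<\delta\le1/(128n)$.*

*Proof.* In the first row, $e_k$ equals $k^{-s}$ up to logarithmic factors for $k\le d$, and $e_k\asymp d^{-s}2^{-k/d}$ for $k\ge d$ [Sch84]. In the second, $e_k\asymp\min\{1,(N/k)^s\}$ for $k\le N^2$, and $e_k\asymp N^{-s}2^{-k/N^2}$ beyond that [HPV17]. Since $s\le1/2$, the supremum is attained, up to these factors, when $k$ is the smaller of $(\varepsilon n)^2$ and the dimension. ∎

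For $0<s<1/2$ and large $d$, the first row is $(\varepsilon n)^{-2s}$. The exponential mechanism on a net gives only $(\varepsilon n)^{-s}$, and the bounds of [TTZ14, GLLST23] grow polynomially with $d$.

We next identify when smoothness helps, with $\varepsilon$ held fixed. On the unit ball of any norm, $H(1/2)\ge d\log2$. So by Theorem 5 below, non-smooth losses always need $\Omega(\sqrt d)$ samples there.

**Corollary 5.2.** *For a sequence of norms on $\mathbb R^d$, $d\to\infty$, with their unit balls as domains, the following are equivalent.*

1. *For every fixed $\alpha$, $n_{\rm lin}(\alpha)\le\operatorname{polylog}d$.*
2. *For every fixed $\alpha$, all smooth losses, convex or not, can be optimized to accuracy $\alpha LD$ with pure privacy and $\operatorname{polylog}d$ samples.*
3. *For every fixed $\eta>0$, the norm is within a factor $1+\eta$ of a quotient of $\ell_1^m$ with $\log m\le\operatorname{polylog}d$.*

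*Proof.* By Theorems 2 and 4, each of the first two statements is equivalent to $W(t)\le\operatorname{polylog}d$ for every fixed $t$. Let $B$ be the unit ball and $V\subset B$. Comparing support functions shows that $B\subset\operatorname{conv}(\pm V)+tB$ holds exactly when $(1-t)B\subset\operatorname{conv}(\pm V)$. The full-dimensional sets $\operatorname{conv}(\pm V)$ are precisely the unit balls of quotients of $\ell_1^{|V|}$. ∎

There is also a dichotomy over all domains in a space.

**Corollary 5.3.** *Let $X$ be a Banach space.*

1. *If $X$ does not contain the spaces $\ell_1^k$ uniformly, then on every $d$-dimensional domain in $X$,*
$$n_{\rm Lip}(\alpha)\le\operatorname{poly}(1/\alpha)\cdot\big(n_{\rm lin}(\alpha/12)^2+\log d\big),$$
*where the polynomial depends only on $X$ and $\varepsilon$.*
2. *Otherwise, for all $d$, $X$ has a $d$-dimensional domain with $n_{\rm sm}(\alpha)=O(\log d)$ and $n_{\rm Lip}(\alpha)=\Omega(\sqrt d)$ for every small fixed $\alpha$.*

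*Proof.* In the first case $X$ has Rademacher type $p>1$ [Pis73]. By symmetrization, an average of $k$ i.i.d. points of $\mathcal X$ is within $O(Dk^{1/p-1})$ of its mean in expectation. Hence $H(\alpha D/2)\le\operatorname{poly}(1/\alpha)\,W(\alpha D/4)$. Apply the last paragraph of the proof of Theorem 4 to an $(\alpha D/2)$-net, and bound $W(\alpha D/4)$ by Theorem 2.

In the second case there are vectors $v_1,\dots,v_d$ with $\frac12\sum|a_i|\le\|\sum a_iv_i\|\le\sum|a_i|$ for all $a$. The domain $\operatorname{conv}(\pm v_i)$ has $W\le\log2d$, and a volume comparison gives $H(1/4)\ge d\log2$. Apply Theorems 4 and 5. ∎

## 6 Lower Bounds

The bounds in this section do not require regularity. We again take $L=1$.

The term $\Omega(D/\sqrt n)$ holds without privacy. It follows from the standard two-point argument for the losses $\pm\langle g,x\rangle$, where $g$ is a unit functional that varies by $D$ over $\mathcal X$.

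We will use the following consequence of data processing, in which $\mathrm{Ent}$ is the binary entropy. For every event $B$,
$$\mathrm{KL}(Q'\|Q)\ge Q'(B)\log\frac1{Q(B)}-\mathrm{Ent}(Q'(B)).\tag{3}$$
Below, $Q$ is the output law of the algorithm when all $n$ losses are zero.

### 6.1 Lower Bounds for Non-Smooth Functions

**Theorem 5.** *Every $\varepsilon$-CDP algorithm has worst-case expected excess loss at least $\mathcal E/80$.*

*Proof.* Fix $t$ with $H=H(t)>0$, so that $H\ge\log2$. A maximal subset of $\mathcal X$ with pairwise distances greater than $t$ has at least $e^H$ points. The balls of radius $t/2$ around them are disjoint. So one such ball $B$, with center $v$, has $Q(B)\le e^{-H}$.

Let $\pi=\min\{1,\sqrt H/4\varepsilon n\}$. Let each sample be the loss $\|x-v\|$ with probability $\pi$, and zero otherwise. Write $Q'$ for the resulting output law. The number of nonzero samples is binomial, so Lemma 2.3 and convexity of KL give
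$$\mathrm{KL}(Q'\|Q)\le\frac{\varepsilon^2}2(n^2\pi^2+n\pi)\le\frac H{32}+\frac{\sqrt H}8\le\frac H5.$$
If $Q'(B)\ge0.9$, then (3) gives $\mathrm{KL}(Q'\|Q)\ge0.9H-0.33\ge0.4H$, a contradiction. The excess loss of $x$ is $\pi\|x-v\|$, so its expectation is at least $\pi t/20$. Now take the supremum over $t$. ∎

The next theorem completes the proof of Theorem 1. Its proof, in Appendix B, finds a large coordinate box in the domain and applies a fingerprinting argument to it.

**Theorem 6.** *In an unconditional geometry, every $(\varepsilon,\delta)$-DP algorithm with $\delta\le1/(128n)$ has worst-case expected excess loss $\Omega(\mathcal E/\log^{3/2}(dn))$.*

### 6.2 Lower Bounds for Smooth Functions

The lower bound of Theorem 2 is a restatement of the following.

**Theorem 7.** *If an $\varepsilon$-CDP algorithm has expected excess loss at most $\alpha D$ on all linear losses, then*
$$W(3\alpha D)\le\varepsilon^2n^2+\log\big(5d\log\tfrac3\alpha\big).$$

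*Proof.* For $\|g\|_*\le1$, let $B_g$ be the set of points of $\mathcal X$ that minimize $\langle g,\cdot\rangle$ up to $2\alpha D$. Given $n$ copies of this loss, the algorithm outputs a point of $B_g$ with probability at least $1/2$. By Lemma 2.3 and (3), $Q(B_g)\ge e^{-\varepsilon^2n^2}/4$.

Take an $\alpha$-net of the dual unit ball with at most $(3/\alpha)^d$ elements. Let $V$ consist of $\lfloor4e^{\varepsilon^2n^2}d\log(3/\alpha)\rfloor+1$ independent draws from $Q$. With positive probability, $V$ meets $B_g$ for every $g$ in the net. For such a $V$ and every $x\in\mathcal X$,
$$\operatorname{dist}(x,\operatorname{conv}V)=\max_{\|g\|_*\le1}\ \min_{v\in V}\ \langle g,v-x\rangle\le2\alpha D+\alpha D.\qquad∎$$

In unconditional geometries, a small vertex count is necessary under approximate privacy too. The proof is in Appendix B.

**Theorem 8.** *In an unconditional geometry, suppose an $(\varepsilon,\delta)$-DP algorithm with $\delta\le\alpha^2/n$ has expected excess loss at most $\alpha D$ on all linear losses. Then*
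$$W(13\alpha D)\le\lceil\varepsilon^2n^2/\alpha^4\rceil\log(2d/\alpha).$$

## A Proof of Lemma 3.1

We extend each $x$ to an analytic function on the unit disc with least boundary cost. The cost is Euclidean on a short arc and is given by $h$ elsewhere. The regularizer is this least cost, and $\varphi(x)$ is the value of the extension near the arc.

By John's theorem we may choose coordinates in which $|x|\le\|x\|\le\sqrt d\,|x|$. Then also $|g|\le\sqrt d\,\|g\|_*$.

**The disc.** Integrals are over the unit circle with its uniform probability measure. Let $P_z(\zeta)=(1-|z|^2)/|\zeta-z|^2$ be the Poisson kernel. Set
$$\theta=\frac1{2\log d},\qquad\eta=\theta^2,\qquad w=1-\eta,\qquad E=\{e^{is}:|s|\le\pi\theta\}.$$
Then $E$ has measure $\theta$, $d^\theta\le2$, and $\eta/2\le P_w\le2/\eta$. Since $w\ge3/4$, for $|s|\le\pi$ we have $|e^{is}-w|^2\ge4w\sin^2(s/2)\ge3s^2/\pi^2$. Therefore
$$\int_{E^c}P_w\le\frac1\pi\int_{\pi\theta}^\infty\frac{2\eta\pi^2}{3s^2}\,ds\le\theta.\tag{4}$$

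Let $\mathcal H$ be the Hardy space of $\mathbb C^d$-valued $L^2$ functions on the circle with no negative Fourier coefficients, identified with their analytic extensions. We use two classical facts about a scalar function $v$ in the Hardy space $H^1$ [Dur70]:
$$v(z)=\int vP_z,\qquad\log|v(z)|\le\int\log|v|\,P_z.$$
The second extends to $U\in\mathcal H$ by pairing $U$ with a unit vector. Combined with Jensen's inequality, it shows the following for scalar or vector $U$. If $|U|^2\le d\rho$ on a set $B$ and $|U|^2\le\rho$ off $B$, for some function $\rho$, then
$$|U(z)|^2\le d^{\int_BP_z}\int\rho\,P_z.\tag{5}$$

**The construction.** Regard $\mathbb C^d$ as $\mathbb R^{2d}$, with inner product $\langle g,u\rangle=\operatorname{Re}\sum_j\bar g_ju_j$. Let $h$ be as in Definition 2.1. For $u=a+ib$, define
$$N_\zeta(u)^2=\begin{cases}|u|^2&\zeta\in E,\\ \|a\|^2+\|b\|^2&\zeta\notin E,\end{cases}\qquad q_\zeta(u)=\begin{cases}|u|^2/2&\zeta\in E,\\ h(a)+h(b)&\zeta\notin E.\end{cases}$$
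Each $N_\zeta$ is a norm on $\mathbb R^{2d}$, and $|u|\le N_\zeta(u)$. The function $q_\zeta$ is $1$-strongly convex for $N_\zeta$ and is minimized at $0$. Hence $N_\zeta^2/2\le q_\zeta\le\kappa N_\zeta^2$.

The functional $J(U)=\int q_\zeta(U(\zeta))$ is continuous and strongly convex on $L^2$. So for each $x\in\mathbb R^d$ it has a unique minimizer $U_x$ on the closed affine space $\{U\in\mathcal H:U(0)=x\}$. Define
$$\psi(x)=2J(U_x),\qquad\varphi(x)=\sqrt{\eta/2}\ U_x(w).$$
Comparing with the constant function $x$ gives $0\le\psi(x)\le2\kappa\|x\|^2$.

**Property (i).** Fix $x,y$. Put $U=U_x-U_y$ and $\Delta^2=\int N_\zeta(U)^2$. The function $(1-s)U_x+sU_y$ is feasible for the point $(1-s)x+sy$, so
$$\psi((1-s)x+sy)\le(1-s)\psi(x)+s\psi(y)-s(1-s)\Delta^2.\tag{6}$$

Choose $\ell\in\mathbb R^d$ with $\|\ell\|_*=1$ and $\langle\ell,x-y\rangle=\|x-y\|$. The scalar function $\sum_j\ell_jU_j$ has squared modulus at most $N_\zeta(U)^2$ off $E$, and at most $d\,N_\zeta(U)^2$ on $E$. Applying (5) at $z=0$ with $B=E$ gives
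$$\|x-y\|^2\le2\Delta^2.\tag{7}$$
Also $|U(w)|^2\le\int|U|^2P_w\le(2/\eta)\Delta^2$, which means
$$|\varphi(x)-\varphi(y)|\le\Delta.\tag{8}$$
Inequalities (6)–(8) prove (i).

**Property (ii), upper bound.** Let $\|x\|,\|y\|\le1$. By (1), $\psi$ is $8\kappa$-Lipschitz on the unit ball. Taking $s=1/2$ in (6) gives $\Delta^2/4\le4\kappa\|x-y\|$. Now apply (8).

**Property (ii), lower bound.** The functional $J$ is convex and continuous, and $U_x$ minimizes it on an affine subspace. So there is a subgradient $g_x\in\partial J(U_x)$ orthogonal to all functions in $\mathcal H$ that vanish at $0$. The positive Fourier coefficients of $g_x$ thus vanish, and $G_x=\overline{g_x}$ belongs to $\mathcal H$.

Testing the subgradient inequality on $U_x+v\mathbf 1_B$, for rational $v$ and measurable $B$, shows that $g_x(\zeta)\in\partial q_\zeta(U_x(\zeta))$ almost everywhere. Writing $N_\zeta^*$ for the dual norm, (1) then gives
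$$\int N_\zeta^*(g_x)^2\le16\kappa^2\int N_\zeta(U_x)^2\le32\kappa^2J(U_x)\le32\kappa^3.$$
We have $|G_x|^2=N_\zeta^*(g_x)^2$ on $E$, and $|G_x|^2\le d\,N_\zeta^*(g_x)^2$ off $E$. Apply (5) at $z=w$ with $B=E^c$, and use (4):
$$|G_x(w)|^2\le2\cdot\frac2\eta\cdot32\kappa^3=\frac{128\kappa^3}\eta.\tag{9}$$
The same bound holds for $G_y$.

Now consider $v=\sum_j(G_x-G_y)_j\,U_j\in H^1$. On the circle, strong convexity of $q_\zeta$ gives
$$\operatorname{Re}v=\langle g_x-g_y,\,U_x-U_y\rangle\ge N_\zeta(U)^2.$$
Using the Poisson formula, then Cauchy–Schwarz and (9),
$$\frac\eta2\Delta^2\le\operatorname{Re}v(w)\le2\sqrt{\frac{128\kappa^3}\eta}\ |U(w)|=\frac{32\kappa^{3/2}}\eta\,|\varphi(x)-\varphi(y)|.$$
Together with (7), this yields
$$\|x-y\|^2\le\frac{128\kappa^{3/2}}{\eta^2}\,|\varphi(x)-\varphi(y)|=A\,|\varphi(x)-\varphi(y)|.\qquad∎$$

## B Proofs for Section 6

In an unconditional geometry, shrinking coordinates in absolute value keeps a point in $\mathcal X$ and does not increase its norm. Moreover, $\mathcal X$ lies in the ball of radius $D/2$ around $0$. Choosing a support and applying the volume bound therefore gives, for $t\le D$:
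$$\text{the }k\text{-sparse points of }\mathcal X\text{ have a }t\text{-net of log-size at most }k\log(2dD/t).\tag{10}$$

Both proofs use a version of the fingerprinting lemma. Draw $\theta_1,\dots,\theta_m$ independently with density $e^{-|\theta|/T}/2T$, and let $p_i=\tanh\theta_i$. Then
$$\mathbb E(1-|p_i|)\le\frac1T\int_0^\infty(1-\tanh u)\,du\le\frac1T.$$
Given $\theta$, draw $z_1,\dots,z_n\in\{\pm1\}^m$ with independent entries and mean $p$.

**Lemma B.1.** *If $b=b(z_1,\dots,z_n)\in\mathbb R^m$ is $(\varepsilon,\delta)$-DP and always satisfies $|b|\le r$ and $\|b\|_1\le s$, then*
$$\mathbb E\langle b,\operatorname{sign}\theta\rangle\le Tn(2\varepsilon r+4\delta s).$$

*Proof.* Differentiating the likelihood gives $\partial_{\theta_i}\mathbb E[b_i\mid\theta]=\mathbb E[b_i\sum_j(z_{ji}-p_i)\mid\theta]$. Integrating by parts against the prior,
$$\mathbb E\langle b,\operatorname{sign}\theta\rangle=T\sum_j\mathbb E\langle b,z_j-p\rangle.$$

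Fix $j$ and let $Z=\langle b,z_j-p\rangle$. Let $Z'=\langle b',z_j-p\rangle$, where $b'$ is computed with $z_j$ replaced by a fresh sample. Then $\mathbb EZ'=0$ and $\mathbb EZ'^2\le r^2$, so $\mathbb EZ'_+=\mathbb EZ'_-\le r/2$. Both variables are bounded by $2s$ in absolute value. Integrating the privacy inequality over level sets gives
$$\mathbb EZ_+\le e^\varepsilon\mathbb EZ'_++2s\delta,\qquad\mathbb EZ_-\ge e^{-\varepsilon}\mathbb EZ'_--2s\delta.$$
Hence $\mathbb EZ\le r\sinh\varepsilon+4s\delta\le2\varepsilon r+4s\delta$. ∎

### B.1 Proof of Theorem 6

Scales $t\le D/\sqrt n$ are covered by the non-private lower bound. So fix $t\in(D/\sqrt n,D)$ with $H(t)>0$, and let $k=\lceil H(t)/\log(4dD/t)\rceil$.

**Finding a box.** There is an $x\in\mathcal X$ whose norm stays above $t/2$ whenever fewer than $k$ of its coordinates are set to zero. Otherwise (10) would give $H(t)\le(k-1)\log(4dD/t)$, contrary to the choice of $k$.

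If $c\in[0,1]^d$ and $\sum_ic_i\le k/2$, then fewer than $k$ entries of $c$ exceed $1/2$. So the vector with entries $(1-c_i)x_i$ has norm at least $t/4$. By the minimax theorem there is a single $g\ge0$ with $\|g\|_*\le1$ such that
$$\sum_i(1-c_i)g_i|x_i|\ge t/4\quad\text{for all such }c.$$

Order the coordinates so that $a_i=g_i|x_i|$ is non-increasing. Then $\sum_{i>k/2}a_i\ge t/4$. Comparing with the harmonic series, some $m>k/2$ satisfies
$$ma_m\ge\frac t{4(1+\log d)}.$$
For $i\le m$, put $u_i=a_m/g_i\le|x_i|$. The box with half-widths $u_i$ on these coordinates lies in $\mathcal X$.

**The hard instance.** Take $T=4$ and $\pi=\min\{1,\sqrt m/64\varepsilon n\}$. Let each sample be the $1$-Lipschitz loss $y\mapsto\sum_{i\le m}g_i|y_i-u_iz_i|$ with probability $\pi$, and zero otherwise.

For the output $y$, let $b_i$ be $y_i/u_i$ clipped to $[-1,1]$. Comparing with the point $(u_i\operatorname{sign}p_i)_{i\le m}$, the excess loss is at least
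$$\pi a_m\sum_{i\le m}(|p_i|-p_ib_i)\ \ge\ \pi a_m\Big(\sum_{i\le m}(2|p_i|-1)-\langle b,\operatorname{sign}\theta\rangle\Big).$$
The sum on the right has expectation at least $m/2$. Applying Lemma B.1 conditionally on which samples are nonzero gives
$$\mathbb E\langle b,\operatorname{sign}\theta\rangle\le4n\pi(2\varepsilon\sqrt m+4\delta m)\le m/4.$$
So the expected excess loss is at least $\pi ma_m/4$. Since $m\ge H(t)/(2\log(4dn))$, this is
$$\Omega\Big(\frac t{\log^{3/2}(dn)}\min\Big\{1,\frac{\sqrt{H(t)}}{\varepsilon n}\Big\}\Big).\qquad∎$$

### B.2 Proof of Theorem 8

Let $k=\lceil\varepsilon^2n^2/\alpha^4\rceil$. Fix $g\ge0$ with $\|g\|_*\le1$, and let $s=\max_{x\in\mathcal X}\langle g,x\rangle\le D$. Take $m=d$ and $T=1/\alpha$, and use the losses $-\sum_ig_iz_ix_i$.

For the output $x$, put $a_i=g_ix_i$, so that $\|a\|_1\le s$. Compare with a nonnegative maximizer of $\langle g,\cdot\rangle$ whose signs are changed to those of $p$. The accuracy assumption gives
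$$\mathbb E\langle a,p\rangle\ge(1-\alpha)s-\alpha D\ge s-2\alpha D.$$
Hence $\mathbb E\|a\|_1\ge s-2\alpha D$. The coordinates with $a_ip_i<0$ carry $\ell_1$-mass at most $s-\langle a,p\rangle$, whose expectation is at most $2\alpha D$.

Let $b$ keep the entries of $a$ with $|a_i|\le D/k$ and set the others to zero. Then $|b|\le D/\sqrt k$, $\|b\|_1\le D$, and $a-b$ is $k$-sparse. Lemma B.1 gives $\mathbb E\langle b,\operatorname{sign}\theta\rangle\le6\alpha D$. Adding twice the mass of the wrong signs gives $\mathbb E\|b\|_1\le10\alpha D$. Therefore $\mathbb E\|a-b\|_1\ge s-12\alpha D$.

It follows that some $k$-sparse $y\in\mathcal X$ has $\langle g,y\rangle\ge s-12\alpha D$. By sign symmetry the same holds for every $g$ in the dual unit ball. So every point of $\mathcal X$ is within $12\alpha D$ of the convex hull of the $k$-sparse points of $\mathcal X$. Applying (10) with $t=\alpha D$ completes the proof. ∎
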